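# Distributed Adaptive Filtering by Pivoted Elimination: Worst-Case Bounds over Arbitrary Directed Networks and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a sensor network can track a time-varying parameter in $\mathbb R^m$ when its directed links change arbitrarily and, like the regressors, may depend on the estimates. We propose a deterministic forgetting factor filter that sends as many real numbers as diffusion least squares, but combines them by pivoted elimination. Its worst-case gain from discounted perturbations to tracking error is compared with the optimal gain under unlimited communication. For fixed $m$ and bounded regressors, if the optimal gain is at most $\bar G$ at all sensors and times, then the gain of the filter is $O(\bar G\log^{m-1}(2\bar G))$. This bound does not depend on the number of sensors, the graphs or the forgetting factor. For every joint law of graphs and regressors, the critical forgetting factor for $L_p$-boundedness of the gain equals that of least squares with unlimited communication. For $m\le2$, each sensor is within a constant factor of its own optimal gain. For $m\ge3$, we prove that this is impossible for every deterministic anonymous filter that is linear in the observations and sends a bounded number of their combinations.

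## I. Introduction

In a distributed adaptive filter, sensors that each see only part of a drifting parameter exchange short messages so that all of them can track it. The regressors usually come from feedback loops, so a useful theory cannot assume independence or stationarity. Guo [2] built such a theory for a single sensor. It was extended to diffusion least mean squares in [3] and to distributed least squares in [4], where information matrices are averaged as in [5]. Recent work treats models of growing dimension over time-varying digraphs [6] and compressed communication [7].

Our starting point is the diffusion forgetting factor least squares (FFLS) filter of Gan, Xie, Liu and Lü [1]. They proved $L_p$-stability under a cooperative excitation condition, for fixed undirected graphs and for balanced Markovian digraphs. Their admissible forgetting factors and error bounds depend on entries of products of the weight matrices. This dependence is real: averaging dilutes a measurement at each hop, and the error can be exponential in the number of sensors (Remark 3.1). We ask whether messages of the same length can give each sensor nearly all the information that could have reached it, whatever the network does.

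The difficulty is that summaries are merged an unbounded number of times, so small losses accumulate. For convex hulls, Chan [9] maintains a summary of constant size along a single stream. Agarwal et al. [8] obtain one that can be merged arbitrarily, provided a common reference frame is fixed in advance. Esfandiari et al. [10] solve regression over network neighborhoods by randomized sketches. Their messages grow with the number of hops, and their inputs are fixed before the random bits are drawn.

The contributions are as follows.

- We give a deterministic filter with messages of $m(m+3)/2$ real numbers. For fixed $m$ and bounded regressors, its largest gain over sensors and times exceeds the optimal one by at most a polylogarithmic factor. This holds on every sample path and for every sequence of digraphs (Theorem 4.1).
- The filter has the same critical forgetting factor as least squares with unlimited communication (Theorem 4.2). If exciting data arrive within a time that has exponential tails of scale $T$, and the noise is bounded, its tracking error with normalized data and a suitable forgetting factor is of order $\text{noise}+T\cdot\text{drift}$ (Theorem 4.3). No balance, Markov property or moment condition on the regressors is needed.
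- Among deterministic anonymous linear filters with bounded messages, a constant factor at every sensor is attainable if and only if $m\le2$. With messages polynomial in $m$, a factor $2^{\Omega(m/\log m)}$ is lost already within $m$ rounds (Theorems 4.1 and 5.1).

As in [1], the bounds use only the size of the noise. The filter does not average independent noises, and its constants grow quickly with $m$. We assume exact real arithmetic.

Elimination on stacked triangular factors is known as pairwise or block pivoting [11], [12], and Lemma 4.2 is its usual growth bound. The coloring in Lemma 2.2 adapts the idea of low-diameter decompositions [13]. The benchmark comes from set-membership estimation [14].

Section II formulates the problem and Section III presents the algorithm. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. Problem Formulation

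### A. Matrix theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. Let $\mathbb T$ be the set of upper triangular $m\times m$ matrices with diagonal entries in $(0,1]$. Let $\mathbb U\subset\mathbb T$ be the group of those with unit diagonal. For $C\in\mathbb T$ put
$$\langle C\rangle=\max_{k<l}|C_{kl}|^{1/(l-k)},$$
with $\langle C\rangle=0$ when $m=1$.

**Lemma 2.1.** For $C,C'\in\mathbb T$ we have $\langle CC'\rangle\le\langle C\rangle+\langle C'\rangle$. For $C\in\mathbb U$ we have $\langle C^{-1}\rangle\le2\langle C\rangle$.

*Proof.* Let $r=l-k$. Then $|(CC')_{kl}|\le\sum_{q=0}^r\langle C\rangle^q\langle C'\rangle^{r-q}\le(\langle C\rangle+\langle C'\rangle)^r$. The entry $(C^{-1})_{kl}$ is a signed sum over the $2^{r-1}$ increasing paths from $k$ to $l$, and each term has modulus at most $\langle C\rangle^r$. ∎

Throughout, we set
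$$R=36m^2,\qquad K=\lceil m^3\log_2R\rceil,\qquad Q=5RK=O(m^5\log 2m).$$

**Lemma 2.2.** There is a coloring $\chi:\mathbb U\to\{1,\dots,K\}$ with the following property. If $X_0,\dots,X_q$ have the same color and $\langle X_sX_{s+1}^{-1}\rangle\le6$ for all $s$, then $\langle X_0X_q^{-1}\rangle\le4R$.

*Proof.* For a positive integer $B$, let $\Gamma_B\subset\mathbb U$ be the group of matrices whose $(k,l)$ entry lies in $B^{l-k}\mathbb Z$ for all $k<l$. Every $X\in\mathbb U$ factors uniquely as $X=F_B(X)Z_B(X)$, where $Z_B(X)\in\Gamma_B$, $F_B(X)\in\mathbb U$ and $0\le F_B(X)_{kl}<B^{l-k}$. This follows by induction on $l-k$ from
$$X_{kl}=F_{kl}+Z_{kl}+\sum_{k<j<l}F_{kj}Z_{jl}.$$

Call $Y\in\Gamma_1$ *deep* if, for all $k<l$ and $r=l-k$,
$$18R^{r-1}\le F_R(Y)_{kl}<R^r-18R^{r-1}.$$
Let $C\in\mathbb U$ satisfy $\langle C\rangle\le9$. Left multiplication by $C$ changes this entry by at most $\sum_{j=1}^r9^jR^{r-j}\le18R^{r-1}$. Hence
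$$Z_R(CY)=Z_R(Y)\quad\text{if }Y\text{ is deep}.\tag{1}$$

The matrices congruent to $I$ modulo $R^m$ form a normal subgroup of $\Gamma_1$. It is contained in $\Gamma_R$ and has index at most $R^{m^3/2}$. Deepness depends only on the class modulo this subgroup. If $H$ represents a uniformly random class, then $F_R(YH)$ is uniform over its possible integer values. So $YH$ fails to be deep with probability at most $(m^2/2)(36/R)=1/2$. Since $2^{-K}R^{m^3/2}<1$, there exist $H_1,\dots,H_K\in\Gamma_1$ such that for every $Y\in\Gamma_1$ some $YH_c$ is deep. Define $\chi(X)$ as the least $c$ for which $Z_1(X)H_c$ is deep.

Now take a chain of color $c$ as in the statement, and put $Z_s=Z_1(X_s)$. Since $\langle F_1(X_s)\rangle\le1$, Lemma 2.1 gives $\langle Z_sZ_{s+1}^{-1}\rangle\le2+6+1=9$. By (1), $Z_R(Z_sH_c)$ does not depend on $s$. Therefore
$$\langle Z_0Z_q^{-1}\rangle=\langle F_R(Z_0H_c)F_R(Z_qH_c)^{-1}\rangle\le3R,$$
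and $\langle X_0X_q^{-1}\rangle\le3R+3\le4R$. ∎

The matrices $H_c$ depend only on $m$ and are fixed once. Given them, $\chi$ takes polynomially many arithmetic and rounding operations. The *color* of an upper triangular matrix $U$ with positive diagonal part $D$ is $\chi(UD^{-1})$. It does not change when $U$ is multiplied by a positive scalar.

### B. Graph theory

There are $n$ sensors. In round $t=0,1,\dots$, sensor $i$ receives the messages of a set $\mathcal N_{t,i}$ that contains $i$. Nothing else is assumed about these sets. They may depend on all data and estimates, and the sensors know neither $n$ nor who hears them.

### C. Observation model

In round $t$, sensor $i$ obtains a regressor $\varphi_{t,i}\in\mathbb R^m$ and the observation
$$y_{t+1,i}=\varphi_{t,i}^T\theta_t+w_{t+1,i}.\tag{2}$$
We write $\Delta\theta_t=\theta_{t+1}-\theta_t$, and $\tilde\theta_{t,i}=\theta_t-\hat\theta_{t,i}$ for the tracking error.

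Each measurement is a row $[\varphi_{t,i}^T,y_{t+1,i}]$. The rows of $[I_m,\hat\theta_{0,i}]$, which encode the initial estimate, count as additional rows of round $0$. Fix a forgetting factor $\alpha\in(0,1]$. Let $\mathcal R_{0,i}$ consist of the initial rows of sensor $i$, and let
$$\mathcal R_{t+1,i}=\sqrt\alpha\bigcup_{j\in\mathcal N_{t,i}}\Big(\mathcal R_{t,j}\cup\big\{[\varphi_{t,j}^T,y_{t+1,j}]\big\}\Big),$$
with each measurement counted once. Thus $\mathcal R_{t,i}$ holds everything that unlimited messages could deliver to sensor $i$ by time $t$. A row of round $k$ appears in it with the factor $\alpha^{(t-k)/2}$. Define
$$e_{t,i}=\max_{[a^T,b]\in\mathcal R_{t,i}}|b-a^T\theta_t|,\qquad G^*_{t,i}=\max\Big\{\|x\|:\max_{[a^T,b]\in\mathcal R_{t,i}}|a^Tx|\le1\Big\}.\tag{3}$$

The *perturbation* $e_{t,i}$ collects the discounted noise, drift and initial error. We call $G^*_{t,i}$ the *optimal gain*, for the following reason. If all the $b$ vanish, then for a maximizer $x$ in (3) the parameters $\pm x$ both give $e_{t,i}\le1$. So no estimator can guarantee $\|\tilde\theta_{t,i}\|\le Ge_{t,i}$ with $G<G^*_{t,i}$. Conversely, the Chebyshev fit to all of $\mathcal R_{t,i}$ guarantees it with $G=2G^*_{t,i}$.

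## III. The Distributed Pivoting Algorithm

The filter of [1] propagates the information matrices
$$P_{t+1,i}^{-1}=\sum_{j\in\mathcal N_{t,i}}a_{ij}\big(\alpha P_{t,j}^{-1}+\varphi_{t,j}\varphi_{t,j}^T\big),\tag{4}$$
where $\mathcal A=[a_{ij}]$ is stochastic. It treats $P_{t,i}^{-1}\hat\theta_{t,i}$ in the same way.

**Remark 3.1.** Let $m=1$ and $n\ge3$. Take the edges $l\to l+1$ and $n\to l$ for $l<n$, with equal weights on each neighborhood. The stationary distribution $\pi$ of $\mathcal A$ satisfies $\pi_1=\frac23\pi_2$, $\pi_l=\frac12\pi_{l+1}$ for $2\le l\le n-2$, and $\pi_{n-1}=\frac34\pi_n$. Hence $(\mathcal A^k)_{n1}\le\pi_1/\pi_n=\varepsilon^2$ for all $k$, where $\varepsilon=2^{1-n/2}$.

Let $\theta_t=0$, with zero initial estimates. Take $(\varphi,w)=(1,0)$ at sensor 1 and $(\varphi,w)=(\varepsilon,1)$ elsewhere. For every $\alpha<1$, the diffusion estimate at sensor $n$ tends to
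$$\frac{(1-\omega)\varepsilon}{\omega+(1-\omega)\varepsilon^2}\ge2^{n/2-3}$$
for some $\omega\le\varepsilon^2$. Yet for $\alpha=4^{-1/n}$ we have $G^*_{t,i}\le2$ and $e_{t,i}\le1$ throughout.

We replace averaging by selection. A *state* of round $t$ is a pair $S=[U,z]$, where $z\in\mathbb R^m$ and $U$ is upper triangular with diagonal entries in the grid $\alpha^{t/2}2^{\mathbb Z}$.

**Algorithm 1 (Fuse).** The input is a nonempty list of states $[U_j,z_j]$ of round $t$, and possibly one measurement row.

1. Stack all the rows. For $k=1,\dots,m$, choose as pivot row an unused row whose $k$-th entry has the largest modulus. Subtract multiples of it from the other unused rows to cancel their $k$-th entries.
2. Multiply the $k$-th pivot row by the number of modulus in $(1/2,1]$ that puts its $k$-th entry on the grid. Call the resulting state $[V,z]$.
3. If some inputs $U_j$ have the same diagonal as $V$, return one of those states with the largest color. Otherwise return $[V,z]$.

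Remaining ties are broken by position in the list.

**Algorithm 2 (Distributed pivoting filter).** Start from $S_{0,i}=[I_m,\hat\theta_{0,i}]$. In round $t$, sensor $i$ performs two steps.

*Step 1 (Adaptation).* Compute and send
$$\bar S_{t,i}=[\bar U_{t,i},\bar z_{t,i}]=\mathrm{Fuse}\big(S_{t,i};[\varphi_{t,i}^T,y_{t+1,i}]\big).$$

*Step 2 (Combination).* Set
$$S_{t+1,i}=[U_{t+1,i},z_{t+1,i}]=\sqrt\alpha\,\mathrm{Fuse}\big(\bar S_{t,j}:j\in\mathcal N_{t,i}\big),\qquad\hat\theta_{t+1,i}=U_{t+1,i}^{-1}z_{t+1,i}.$$

A message has $m(m+3)/2$ entries, as in (4). Since all sensors eliminate in the same order, the loss along a path is a product of triangular matrices and grows only polynomially. The grid and the colors stop this growth while the pivots stay the same.

## IV. Stability over Arbitrary Directed Networks

### A. Some definitions

**Definition 4.1.** The *gain* of Algorithm 2 is $G_{t,i}=\max\{\|x\|:\|U_{t,i}x\|_\infty\le1\}$.

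**Definition 4.2.** The covariance matrix of FFLS with unlimited communication is
$$P^*_{t,i}=\Big(\sum_{[a^T,b]\in\mathcal R_{t,i}}aa^T\Big)^{-1}.$$

We write $G^*_{t,i}(\beta)$ and $P^*_{t,i}(\beta)$ when the same data and graphs are discounted with $\beta$ in place of $\alpha$.

### B. Assumptions

Only Theorem 4.3 uses an excitation assumption. Put $\bar\varphi_{t,i}=\varphi_{t,i}/\sqrt{1+\|\varphi_{t,i}\|^2}$, and leave the initial rows unchanged. Fix $a_0\in(0,1/\sqrt m]$. For $t\ge1$, let $\tau_t$ be the least integer $\tau\ge1$ with the following property: for every sensor $i$ and unit vector $x$, some row of a round $k\ge t-\tau$ has reached $i$ by time $t$ and satisfies $|\bar\varphi^Tx|\ge a_0$. The initial rows ensure $\tau_t\le t$.

**Assumption 4.1.** There are constants $a_0$, $M\ge1$ and $T\ge1$ such that $\Pr(\tau_t>u)\le Me^{-u/T}$ for all $t\ge1$ and $u\ge0$.

**Remark 4.1.** The assumption asks that each direction be excited at some sensor whose data arrive in time. It does not require a connected network. Lemma 4.4 shows that the hypotheses of [1] imply it.

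### C. Main results

We first record the effect of one fusion.

**Lemma 4.1.** Algorithm 1 is well defined, and its output matrix $U$ has the following properties.

(i) The regressor part of each stacked row equals $c^TCU$, where $\|c\|_\infty\le2$, $C\in\mathbb U$ and $\langle C\rangle\le4$.

(ii) Each input satisfies $U_jU^{-1}\in\mathbb T$ and $\langle U_jU^{-1}\rangle\le6$.

(iii) If $U_j$ and $U$ have the same diagonal, then the color of $U$ is at least that of $U_j$.

*Proof.* By induction on $k$, the first $k-1$ pivots are nonzero, so row $k$ of $U_j$ is still unused and unchanged at step $k$. The $k$-th pivot therefore has modulus at least $(U_j)_{kk}$. As this number lies on the grid, $V_{kk}\ge(U_j)_{kk}$.

All multipliers have modulus at most 1. After the rescaling, each stacked regressor thus equals $c^TV$ with $\|c\|_\infty\le2$. In particular, $U_jV^{-1}\in\mathbb T$ and $\langle U_jV^{-1}\rangle\le2$. The output is $V$ or an input with the same diagonal. So $C=VU^{-1}$ lies in $\mathbb U$, and $\langle C\rangle\le4$ by Lemma 2.1. This gives (i) and (ii). Part (iii) follows from line 3 of the algorithm. ∎

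**Lemma 4.2.** Row $k$ of $S_{t,i}$ is a linear combination of $\mathcal R_{t,i}$ whose coefficients have $\ell_1$-norm at most $2^{k-1}$. Consequently,
$$\|\tilde\theta_{t,i}\|\le2^{m-1}G_{t,i}e_{t,i},\qquad G^*_{t,i}\le2^{m-1}G_{t,i}.\tag{5}$$

*Proof.* Call this norm the weight of a row, and suppose that the inputs of a fusion satisfy the claim. At the start of elimination step $k$, each unused row either has weight at most $2^{k-1}$ or is an unchanged input row of index greater than $k$. The pivot row is of the first kind. Multipliers have modulus at most 1, so the same statement holds at step $k+1$. Lines 2 and 3 preserve the claim.

It follows that $\|U_{t,i}\tilde\theta_{t,i}\|_\infty\le2^{m-1}e_{t,i}$, and that $\|U_{t,i}x\|_\infty\le2^{m-1}\max_{\mathcal R_{t,i}}|a^Tx|$ for all $x$. ∎

The next lemma is the key estimate. It bounds how much of one measurement can be lost on its way through the network.

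**Lemma 4.3.** Let $t\ge1$, and let $[a^T,b]\in\mathcal R_{t,i}$ originate at sensor $j$ in round $k$. Put
$$J=\log_2\frac{\det U_{t,i}}{\alpha^{m(t-k)/2}\det U_{k,j}},\qquad\Lambda=\min\{12(t-k),\,Q(J+1)\}.$$
Then $J\ge0$, and
$$|a^Tx|\le8\Lambda^{m-1}\|U_{t,i}x\|_\infty\quad\text{for all }x.\tag{6}$$
If $m\le2$, then (6) also holds with $\Lambda=8Q$.

*Proof.* Choose sensors $j=i_k,\dots,i_t=i$ with $i_s\in\mathcal N_{s,i_{s+1}}$. List the matrices
$$U_{k,i_k},\ \bar U_{k,i_k},\ U_{k+1,i_{k+1}},\ \bar U_{k+1,i_{k+1}},\ \dots,\ U_{t,i}.$$
Multiply those with time index $s$ by $\alpha^{(t-s)/2}$, and call the results $W_0,\dots,W_q$, where $q=2(t-k)$. Up to a common scalar, $W_s$ is an input of the fusion that produces $W_{s+1}$. By Lemma 4.1(i),
$$a^T=c^TBU_{t,i},\qquad B=CW_1W_q^{-1}\in\mathbb T,\qquad\|c\|_\infty\le2,\qquad\langle C\rangle\le4.$$
Lemmas 2.1 and 4.1(ii) give $\langle B\rangle\le4+6(q-1)\le12(t-k)$.

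The diagonal entries of $W_s$ are nondecreasing in $s$, and every change at least doubles one of them. So $J\ge0$, and the diagonal changes at most $J$ times. While it is constant, the color is nondecreasing. Hence $W_1,\dots,W_q$ splits into at most $K(J+1)$ runs of constant diagonal and color. By Lemma 2.2, each run contributes at most $4R$ to $\langle B\rangle$, and each step between runs contributes at most 6. Thus $\langle B\rangle\le Q(J+1)$.

Since $\Lambda\ge2$, we obtain $\sum_{k',l}|B_{k'l}|\le\sum_{r=0}^{m-1}(m-r)\Lambda^r\le4\Lambda^{m-1}$. This proves (6).

For $m=1$, the bound does not involve $\Lambda$. For $m=2$, split $W_1,\dots,W_q$ into maximal stretches with constant diagonal $(d_s,d_s')$, $s=1,\dots,r$, and put $d'_{r+1}=d'_r$. Write $B=B_1\cdots B_r$, where $B_s$ covers stretch $s$ and the step leaving it, and $B_1$ includes $C$. As above, $\langle B_s\rangle\le Q$. Therefore
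$$|B_{12}|\le Q\sum_{s=1}^r\frac{d_1}{d_s}\cdot\frac{d'_{s+1}}{d'_r}.$$
Both ratios belong to $\{1,\frac12,\frac14,\dots\}$. A given pair of ratios occurs for at most two values of $s$, since otherwise two consecutive stretches would have the same diagonal. Hence $\langle B\rangle=|B_{12}|\le8Q$. ∎

**Theorem 4.1.** For every sequence of digraphs, all data and every $\alpha\in(0,1]$, Algorithm 2 satisfies $\|\tilde\theta_{t,i}\|\le2^{m-1}G_{t,i}e_{t,i}$. For $t\ge1$ its gain obeys the following bounds, where $C$ is an absolute constant.

(i) Let $\Phi\ge1$. If $\|\varphi_{k,j}\|\le\Phi$ and $G^*_{k,j}\le\bar G$ for all $k\le t$ and all $j$, then
$$G_{t,i}\le8\big(Cm^8\log(2\Phi\bar G)\big)^{m-1}\,\bar G.$$

(ii) For every $\beta\in(0,\alpha)$,
$$G_{t,i}\le8\Big(\frac{12m}{\ln(\alpha/\beta)}\Big)^{m-1}G^*_{t,i}(\beta).$$

(iii) If $m\le2$, then $G_{t,i}\le CG^*_{t,i}$.

*Proof.* The error bound is (5).

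(i) Put $\kappa=\Phi\bar G$. Then $\kappa\ge1$, because $G^*_{0,j}=\sqrt m$. Let $L\bar G$ be the largest of the gains $G_{k,j}$ with $k\le t$, attained at $(t',i')$. If $t'=0$, then $L\le1$. Otherwise choose a unit vector $x$ with $\|U_{t',i'}x\|_\infty=1/(L\bar G)$. Some row of $\mathcal R_{t',i'}$, originating at $(k,j)$ say, has $|a^Tx|\ge1/\bar G$. For this row, (6) gives
$$L\le8\big(Q(J+1)\big)^{m-1}.\tag{7}$$

We now bound $J$. The choice of the row forces $\alpha^{(t'-k)/2}\ge1/\kappa$. Lemma 4.2 gives $\det U_{t',i'}\le(2^{m-1}\Phi)^m$. All singular values of $U_{k,j}$ are at least $1/(L\bar G)$. Hence $J\le m\log_2(2^{m-1}\kappa^2L)$. Substituting (7), we get
$$J\le m(m+2+2\log_2\kappa)+m^2\log_2\big(Q(J+1)\big).$$
Since $\log_2(J+1)\le\log_2(2m^2)+(J+1)/(2m^2)$, this yields $J+1=O(m^2\log(2m)\log(2\kappa))$. Inserting this in (7) proves (i).

(ii) Put $\nu=\ln(\alpha/\beta)$. Replacing $\alpha$ by $\beta$ multiplies a row of age $u=t-k$ by $e^{-\nu u/2}$. Now apply (6) with $\Lambda\le12u$, and use $u^{m-1}e^{-\nu u/2}\le(m/\nu)^{m-1}$.

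(iii) This is the last assertion of Lemma 4.3. ∎

In the example of Remark 3.1, inequalities (5) and (6) bound the error of Algorithm 2 by 16 for every $n$. We next determine the stability threshold.

**Theorem 4.2.** Fix any joint law of the graphs and regressors, a sensor $i$ and $p\ge1$. Let $\alpha_c$ be the infimum of those $\alpha\in(0,1]$ for which $\sup_t\mathbb E\|P^*_{t,i}(\alpha)\|^{p/2}<\infty$, with $\alpha_c=1$ if there are none. Then $\sup_t\|G_{t,i}\|_{L_p}$ is finite for $\alpha>\alpha_c$ and infinite for $\alpha<\alpha_c$.

*Proof.* Each round contributes at most $n(m+1)$ rows. Comparing a sum with its largest term, we obtain for $\beta'<\beta$
$$\|P^*_{t,i}(\beta)\|\le G^*_{t,i}(\beta)^2\le\frac{n(m+1)}{1-\beta'/\beta}\,\|P^*_{t,i}(\beta')\|.$$
For $\alpha<\alpha_c$, combine the first inequality with (5). For $\alpha>\alpha_c$, choose $\alpha_c<\beta'<\beta<\alpha$. The matrix $P^*_{t,i}$ is nonincreasing in the forgetting factor, so the second inequality and Theorem 4.1(ii) give the claim. ∎

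**Remark 4.2.** Any recursion (4) with $P_{0,i}=I$ satisfies $P_{t,i}\ge\alpha P^*_{t,i}$, even with time-varying, data-dependent weights. So no choice of weights gives its covariance a lower threshold.

To connect Assumption 4.1 with [1], fix an integer $h\ge1$ and a filtration $\{\mathscr F_t\}$ to which the regressors are adapted. Put
$$A_s=\frac1{n(1+h)}\sum_{i=1}^n\sum_{k=sh+1}^{(s+1)h}\bar\varphi_{k,i}\bar\varphi_{k,i}^T,\qquad\lambda_s=\lambda_{\min}\big(\mathbb E[A_s\mid\mathscr F_{sh}]\big).$$
The cooperative excitation condition of [1] states that, for some $M_0$ and $\lambda\in(0,1)$,
$$\mathbb E\prod_{s=k+1}^{k+q}(1-\lambda_s)\le M_0\lambda^q\quad\text{for all }k,q\ge0.\tag{8}$$
Let $D_t$ be the least integer $D\ge0$ such that all rows of rounds $k<t-D$ have reached all sensors by time $t$.

**Lemma 4.4.** Suppose that (8) holds, and that $\Pr(D_t>u)\le M_1e^{-u/\bar D}$ for all $t$ and $u\ge0$, where $\bar D\ge1$. Then Assumption 4.1 holds with $T=C\bar D$. The constants $a_0,M,C$ depend only on $m,h,\lambda,M_0,M_1$.

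*Proof.* For a fixed symmetric $H$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ [15, Cor. 3.3]. Since $0\le A_s\le I$,
$$\mathbb E[e^{-A_s}\mid\mathscr F_{sh}]\le I-\tfrac12\mathbb E[A_s\mid\mathscr F_{sh}]\le e^{-\lambda_s/2}I.$$
Let $\zeta=\lambda_{\min}(\sum A_s)$, where sums run over $k<s\le k+q$. Applying these two facts successively gives $\mathbb E\exp(-\zeta+\frac12\sum\lambda_s)\le m$.

As $\lambda_s\le h/(1+h)$, we have $1-\lambda_s\ge e^{-(1+h)\lambda_s}$. By (8) and the inequalities of Jensen and Cauchy–Schwarz,
$$\mathbb Ee^{-\zeta/2}\le\sqrt m\,(M_0\lambda^q)^{1/(4+4h)}.$$
With $c=\ln(1/\lambda)/(4+4h)$, this gives $\Pr(\zeta\le cq)=O(e^{-cq/2})$. If $\zeta>cq$, then for every unit vector $x$ some regressor in these blocks has $|\bar\varphi^Tx|\ge\sqrt c$.

Take $a_0=\min\{\sqrt c,1/\sqrt m\}$. We may assume $u<t$. The rounds in $[t-u,t-u/2)$ contain $q\ge u/(2h)-4$ consecutive blocks of positive index. Hence $\Pr(\tau_t>u)\le\Pr(D_t>u/2)+O(e^{-cq/2})$. ∎

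The tail condition on $D_t$ holds for every finite irreducible Markov chain of digraphs whose union is strongly connected. Indeed, in a window of suitable fixed length, the chain visits all its states $n-1$ times in succession with a conditional probability bounded below. Balance is not needed, and neither is independence between graphs and regressors.

**Theorem 4.3.** Run Algorithm 2 with each measurement row divided by $\sqrt{1+\|\varphi_{t,i}\|^2}$. Let Assumption 4.1 hold, let $p\ge1$, and let $\alpha=e^{-2\mu}$ with $0<\mu\le1/(16pT)$. Then
$$\sup_t\big\|\max_iG_{t,i}\big\|_{L_{2p}}\le C.$$
Suppose also that the initial errors lie in $L_{2p}$. Put $\sigma_\theta=\sup_t\|\Delta\theta_t\|_{L_{2p}}$ and $\sigma_w=\sup_{t,i}\|w_{t,i}\|_{L_q}$, where $2p\le q\le\infty$. Then
$$\limsup_{t\to\infty}\big\|\max_i\|\tilde\theta_{t,i}\|\big\|_{L_p}\le C\Big(\big(n/\mu\big)^{1/q}\sigma_w+\sigma_\theta/\mu\Big).\tag{9}$$
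The constant $C$ depends only on $m,p,a_0,M$.

*Proof.* Put $g_t=\max_iG_{t,i}$ and $N_0=\lceil1/\mu\rceil$, so that $1\le\mu N_0\le2$. For $l\ge1$, define
$$E_l=\{(l-1)N_0<\tau_t\le lN_0\},\qquad t_l=\max\{t-lN_0,0\}.$$
On $E_l$, for every $i$ and every unit vector $x$, some row of $\mathcal R_{t,i}$ has $|a^Tx|\ge a_0e^{-2l}$ and originates at a pair $(k,j)$ with $k\ge t_l$. By Lemma 4.1(ii), applied at sensor $j$,
$$\alpha^{m(t-k)/2}\det U_{k,j}\ge\alpha^{m(t-t_l)/2}\det U_{t_l,j}\ge e^{-2ml}g_{t_l}^{-m}.$$
Also $\det U_{t,i}\le2^{m^2}$. Thus $J+1\le Cl\log(2+g_{t_l})$, and (6) gives
$$g_t\le Ce^{3l}(1+g_{t_l})^{1/2}\quad\text{on }E_l.$$

Assumption 4.1 gives $\Pr(E_l)^{1/(4p)}\le Me^{-4(l-1)}$. By Hölder's inequality and summation over $l$,
$$\|g_t\|_{L_{2p}}\le C\max_{s<t}\big(1+\|g_s\|_{L_{2p}}\big)^{1/2}.$$
Since $g_0=\sqrt m$, induction proves the first claim.

The normalized regressors have norm at most 1. Hence (2) and (3) give
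$$e_{t,i}\le e^{-\mu t}\max_j\|\tilde\theta_{0,j}\|+\max_{k<t,\,j}e^{-\mu(t-k)}|w_{k+1,j}|+\sum_{k<t}e^{-\mu(t-k)}\|\Delta\theta_k\|.$$
The last two terms have $L_{2p}$-norms at most $(n/\mu)^{1/q}\sigma_w$ and $\sigma_\theta/\mu$. Now (9) follows from (5) and Hölder's inequality. ∎

**Remark 4.3.** For bounded noise and $\mu=1/(16pT)$, the bound is $C(\sigma_w+T\sigma_\theta)$. This order cannot be improved in general. A bias of size $\sigma_w$ cannot be detected, and neither can the drift of the last $T$ rounds when all informative data are $T$ rounds old.

## V. Limits of Linear Fusion

We now show that Theorem 4.1(iii) cannot be extended to $m\ge3$. Call a filter *$N$-linear* if the following two conditions hold.

- All sensors run the same deterministic program, without identifiers or prior knowledge of the network.
- With zero initial estimates, a message depends on the observations only through $N$ numbers. Each is a linear combination of the sender's observations and of such numbers received earlier. The coefficients are determined by the regressors and links.

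Information about regressors and links may be sent without limit. The class contains Algorithm 2 and the recursion (4) with any weights computed from this information.

Consider a rooted tree whose leaves measure $y_j=\varphi_j^T\theta+w_j$ in round 0. All other regressors and observations are zero. Each vertex transmits once, in the round equal to its height. An $N$-linear filter then defines a rule in the following sense.

**Definition 5.1.** An *$N$-rule* assigns to each tree $\mathcal T$ with regressors at its leaves a subspace $\mathcal L(\mathcal T)\subset\mathbb R^{\text{leaves}}$ of dimension at most $N$. This subspace is contained in the direct sum of those assigned to the subtrees of the root. The root's message determines exactly the values $c^Ty$ with $c\in\mathcal L(\mathcal T)$. Put
$$\rho(v)=\max\Big\{\Big|\sum_jc_j\varphi_j^Tv\Big|:c\in\mathcal L(\mathcal T),\ \|c\|_1\le1\Big\},\qquad\rho^*(v)=\max_j|\varphi_j^Tv|.$$

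**Lemma 5.1.** Suppose that the root has $q$ subtrees, with functions $\rho_1,\dots,\rho_q$. There is an index $i$ such that, for all $v$ and $A,B\ge0$, the bounds $\rho_i(v)\le A+B$ and $\rho_j(v)\le A$ for $j\ne i$ imply $\rho(v)\le A+NB/q$.

*Proof.* By Auerbach's lemma [17], $\mathcal L(\mathcal T)$ has a basis $\{c_l\}$ with $\|c_l\|_1=1$ in which all coordinates of any $c$ have modulus at most $\|c\|_1$. Let $c^{(i)}$ denote the restriction of $c$ to subtree $i$. Some $i$ has $\sum_l\|c_l^{(i)}\|_1\le N/q$. Then $\|c^{(i)}\|_1\le(N/q)\|c\|_1$ on all of $\mathcal L(\mathcal T)$, and the triangle inequality gives the claim. ∎

**Theorem 5.1.** Fix $N$ and an $N$-rule. In each of the following cases there are a tree and a vector $v$ with
$$\|v\|\le1,\qquad\rho(v)\le1,\qquad\rho^*(v)\ge L.\tag{10}$$

(i) $m\ge3$, and $L$ is arbitrary.

(ii) $L=2^d$, where $d=\lfloor(m-1)/\lceil64\ln(4N)\rceil\rfloor$. Here the tree has height $d$.

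Consequently, for $m\ge3$ no $N$-linear filter satisfies $\|\tilde\theta_{t,i}\|\le CG^*_{t,i}e_{t,i}$ on all networks and data with a finite constant $C$. If the inequality is required only for $t\le m$, then still $C\ge2^d$.

*Proof.* (i) By padding with zeros, we may take $m=3$. Suppose that the claim fails for some $L$. Then $\rho^*(v)\le L\max\{\rho(v),\|v\|\}$ for all trees and all $v$.

For a scale $S>0$, identify the regressor $S(1,\xi,\eta)^T$ with the point $(\xi,\eta)$. Identify the line $\ell(\xi)=c_0+c_1\xi$ with $v_\ell=S^{-1}(-c_0,-c_1,1)^T$. Then $\varphi^Tv_\ell=\eta-\ell(\xi)$ is the height of the point above the line.

For an interval $I$, consider the trees with all abscissae in $I$ and with $\rho(v_\ell)\le r$. Let $Y_{I,\ell}(r)$ be the supremum of the heights of their leaves above $\ell$. It is nondecreasing in $r$ and in $I$. If $\|v_\ell\|\le1\le r$, then $0\le Y_{I,\ell}(r)\le Lr$. Moreover,
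$$Y_{I,\ell'}(r+\delta)\ge Y_{I,\ell}(r)-\delta\quad\text{if }|\ell-\ell'|\le\delta\text{ on }I.\tag{11}$$
We first find a window in which $Y$ hardly depends on $I$ or $\ell$. We then show that one more merge forces $Y$ to have infinite slope.

*Step 1: choice of a window.* Enumerate the lines with rational coefficients as $f_1,f_2,\dots$. For $I=[\xi_0,\xi_0+w]$, write $f^I(\xi)=f((\xi-\xi_0)/w)$. Fix an integer $\nu\ge2$ and put $H=\lceil8L\nu^3\rceil$. Choose $A$ larger than the moduli of the coefficients of all $f_s^I$, where $s\le\nu$ and $I\subset[0,1]$ is a $\nu$-adic interval of generation less than $H$. Take $S=4A+1$, so that $\|v_\ell\|\le1$ for lines with coefficients in $[-2A,2A]^2$. For these lines put
$$F(I,\ell)=\int_1^2Y_{I,\ell}(r)\,dr\in[0,2L],\qquad\Delta(I,\ell)=\sum_{I'}\big(F(I,\ell)-F(I',\ell)\big),$$
where $I'$ runs over the $\nu$ equal parts of $I$. Every term is nonnegative, and is continuous in $\ell$ by (11).

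Choose a generation uniformly from $\{0,\dots,H-1\}$, and then $I$ uniformly from that generation. For fixed $\ell$, telescoping gives $\mathbb E\Delta(I,\ell)\le2L\nu/H$. Now choose $\ell$ independently and uniformly from $[-A,A]^2$. Given $I$, the density of $\ell+f_s^I$ is at most four times the uniform density on $[-2A,2A]^2$. So some pair $(I,\ell)$ satisfies
$$\sum_{s\le\nu}\Delta(I,\ell+f_s^I)\le8L\nu^2/H\le1/\nu.\tag{12}$$

*Step 2: passage to the limit.* For each $\nu$, use coordinates in which this $I$ is $[0,1]$ and this $\ell$ is zero. For a rational line $f$ and large $\nu$, let $Y^\nu_f$ be the function belonging to $[0,1]$ and $f$. Let $Y^\nu_{\xi,f}$ be the one belonging to $f$ and to a part of length $1/\nu$ that contains $\xi$.

By Helly's selection theorem and a diagonal argument, there is a subsequence along which every $Y_f^\nu$ converges on $(1,2)$ to a bounded nondecreasing function $Y_f$. By (12), also $Y^\nu_{\xi,f}\to Y_f$ in $L_1(1,2)$, for every $\xi\in[0,1]$.

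If $f(\xi)=f'(\xi)$, then $|f-f'|=O(1/\nu)$ on the part containing $\xi$. So (11) gives $Y_f=Y_{f'}$ almost everywhere. Any two rational lines meet a common third one, at $\xi=0$ and $\xi=1$ respectively. Hence all the $Y_f$ agree almost everywhere with one nondecreasing function $Y$. By monotonicity, whenever $r_\nu\to r\in(1,2)$,
$$Y(r-)\le\liminf Y^\nu_{\xi,f}(r_\nu)\le\limsup Y_f^\nu(r_\nu)\le Y(r+).\tag{13}$$

*Step 3: one more merge.* By Lebesgue's theorem, $Y$ has a finite derivative at some $r\in(1,2)$. Fix an integer $k\ge2$ and a small rational $\delta>0$. Put $q=Nk$, and
$$\xi_j=k^{j-q},\qquad\psi_j=\delta\xi_j^2,\qquad j=1,\dots,q.$$
For each large $\nu$, use (13) to choose a tree $\mathcal T_j$ in the part containing $\xi_j$ with two properties. With respect to the horizontal line $\eta=-\psi_j$, it has $\rho_j\le r-\psi_j$. It also has a leaf at height at least $Y((r-\psi_j)-)-o(1)$ above that line.

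Join these trees under a new root, and let $i$ be the index from Lemma 5.1. Along a further subsequence, $i$ is constant. For the line $f(\xi)=-k\delta\xi_i\xi$,
$$\rho_j(v_f)\le r-\psi_j+|k\delta\xi_i\xi_j-\psi_j|+o(1).$$
Up to $o(1)$, the right side is at most $r$ for $j>i$, at most $r+\psi_i$ for $j<i$, and at most $r+k\psi_i$ for $j=i$. Since $N/q=1/k$, Lemma 5.1 gives $\rho(v_f)\le r+2\psi_i+o(1)$.

On the other hand, $f(\xi_i)=-k\psi_i$. So the height of the chosen leaf of $\mathcal T_i$ increases by $(k-1)\psi_i+o(1)$ when measured from $f$. By (13),
$$Y\big((r+2\psi_i)+\big)\ge Y\big((r-\psi_i)-\big)+(k-1)\psi_i.$$
Divide by $\psi_i$ and let $\delta\to0$. This gives $3Y'(r)\ge k-1$ for every $k$, a contradiction.

(ii) Put $m_0=\lceil64\ln(4N)\rceil$. Hoeffding's inequality for random sign vectors gives a set $\mathcal B$ of $4N$ unit vectors in $\mathbb R^{m_0}$ whose pairwise inner products have modulus at most $1/4$.

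We prove the following by induction on $s$. There is a finite set $\mathcal V_s\subset\mathbb R^{1+sm_0}$ such that every $N$-rule in this dimension has a tree of height $s$ and a vector $v\in\mathcal V_s$ with $\rho(v)\le2^{-s}$ and $\rho^*(v)\ge1$. For $s=0$, take one leaf and $\varphi=v=1$.

For the induction step, let $\mathcal P=\{vu^T:v\in\mathcal V_s,\ u\in\mathcal B\}$. The finite form of Gallai's theorem [16] provides a finite set $\mathcal M$ of matrices such that every coloring of $\mathcal M$ with $4N$ colors contains a monochromatic set $A+\gamma\mathcal P$ with $\gamma>0$.

Fix a rule in dimension $1+(s+1)m_0$. Call $X\in\mathcal M$ *good for* $u\in\mathcal B$ if some tree of height $s$ satisfies
$$\rho^*\big(\mathrm{col}(Xu,u)\big)\ge1,\qquad\rho\big(\mathrm{col}(Xx,x)\big)\le2^{-s}|u^Tx|\quad\text{for all }x\in\mathbb R^{m_0}.$$
Suppose that no $X$ is good for all $u$. Color each $X$ by a vector for which it is not good, and let $A+\gamma\mathcal P$ have color $u$. The substitution $\varphi\mapsto\varphi'=\gamma^{-1}\mathrm{col}(\varphi,-A^T\varphi)$ induces a rule in dimension $1+sm_0$. The induction hypothesis gives a tree and a vector $v\in\mathcal V_s$ for that rule. For $X=A+\gamma vu^T$,
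$$\varphi'^T\mathrm{col}(Xx,x)=(\varphi^Tv)(u^Tx).$$
So $X$ is good for $u$, contrary to its color.

Hence some $X$ is good for all $u$. Join the corresponding $4N$ trees, let $u$ be the index from Lemma 5.1, and put $v=\mathrm{col}(Xu,u)$. Then $\rho^*(v)\ge1$ and $\rho(v)\le2^{-s}(\frac14+\frac14)$. This completes the induction, with $\mathcal V_{s+1}=\{\mathrm{col}(Xu,u):X\in\mathcal M,\ u\in\mathcal B\}$.

Finally, apply the case $s=d$ to the rule obtained by padding all regressors with zeros and multiplying them by $S=2^d\max_{v\in\mathcal V_d}\|v\|$. The padded vector $2^dv/S$ satisfies (10).

It remains to derive the statement about filters. Given (10), the Hahn–Banach theorem provides noises $|w_j|\le1$ with $\sum_jc_j(\varphi_j^Tv+w_j)=0$ for all $c\in\mathcal L(\mathcal T)$. Let a further sensor $i$ hear the root and $m-1$ noiseless leaves whose regressors are $S'$ times an orthonormal basis of $v^\perp$. Take zero initial estimates.

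Sensor $i$ receives the same messages under $(v,w)$ and $(-v,-w)$. So its error is at least $\|v\|$ in one of the two cases. In both cases $e_{t,i}\le\alpha^{t/2}$, while $\lim_{S'\to\infty}G^*_{t,i}\le\alpha^{-t/2}\|v\|/L$. Therefore $C\ge L$. In case (ii), this happens at time $t=d+1\le m$. ∎

**Remark 5.1.** For $t\le m$, inequalities (5) and (6) show that Algorithm 2 achieves $C=2^{O(m\log m)}$. When $N$ is polynomial in $m$, Theorem 5.1(ii) matches this up to logarithmic factors in the exponent.

**Remark 5.2.** A deterministic procedure that merges planar point sets and keeps at most $N$ of the points is an $N$-rule on the regressors used in part (i). If it preserved the width in every direction within a factor $L'$, it would satisfy $\rho^*(v_\ell)\le(2L'+1)\rho(v_\ell)$, which the proof excludes. So without a restriction such as the reference frame of [8], there is no deterministic mergeable $\varepsilon$-kernel whose size depends only on $\varepsilon$, even in the plane.

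## VI. Concluding Remarks

For a parameter of fixed dimension and worst-case perturbations, the dependence of diffusion FFLS on the mixing properties of the network can be removed without longer messages. Pivoted elimination attains the stability threshold of unlimited communication for every law of graphs and regressors. For bounded regressors, its largest gain is within a polylogarithmic factor of the optimal one. The comparisons in Theorem 4.1 hold on each sample path, so they remain valid when feedback drives the regressors and the links.

Theorem 5.1 shows that deterministic anonymous linear filters must incur an unbounded loss at some sensor when $m\ge3$. It does not determine the growth rate, and we do not know the best power of the logarithm in Theorem 4.1(i). It also remains open whether such pathwise bounds can be combined with the variance reduction that averaging gives under independent noise.
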